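# A Local Fractional Bootstrap Valid to All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local fractional bootstrap tests the roughness index of a Brownian semistationary process by simulating a fractional Brownian motion under the null hypothesis. It is known to be valid to first order when the volatility has Hölder exponent above 1/2. We keep the resampling scheme, change the way the change-of-frequency statistic is corrected and studentized, and prove validity to all orders: the bootstrap error is smaller than every power of the sample size. The volatility may be arbitrarily rough, may jump, and may depend on the driving Brownian motion, provided that its forward variance curves are smooth. The error of the original procedure, in contrast, cannot have a polynomial order better than $n^{-1/2}$. The new test also has strictly greater local power whenever the volatility is not constant.

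## 1 Introduction

The roughness of a continuous process is commonly summarized by a fractal index $\alpha\in(-\frac12,\frac12)$. A fractional Brownian motion (fBm) $B^H$ has $\alpha=H-\frac12$, so negative values describe paths rougher than Brownian ones. Theory often singles out one value of the index:

- absence of arbitrage points to $\alpha=0$ for asset prices;
- Kolmogorov's scaling law points to $\alpha=-1/6$ for turbulent velocities.

Such data have strongly varying volatility. A standard model for them is the Brownian semistationary ($\mathcal{BSS}$) process of Barndorff-Nielsen and Schmiegel (2009),
$$
X_t=\int_{-\infty}^t g(t-s)\sigma_s\,dW_s, \tag{1}
$$
with $g(x)$ of order $x^\alpha$ near zero. We study tests of
$$
H_0:\alpha=\alpha_0
$$
based on $X_0,X_{1/n},\dots,X_1$, with $g$ and $\sigma$ unknown.

The usual tool is the change-of-frequency (COF) estimator of Lang and Roueff (2001). Its limit theory for (1) is due to Barndorff-Nielsen, Corcuera and Podolskij (2013) and Corcuera et al. (2013); see Bennedsen (2020) for related estimators. Bennedsen, Hounyo, Lunde and Pakkanen (2019), henceforth BHLP, introduced the local fractional bootstrap for this test. They proved its first order validity, without a rate, for volatility of Hölder order greater than $1/2$.

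The higher order results we know of concern other models. Gonçalves and Meddahi (2009) study second order bootstrap refinements for realized volatility without leverage. Podolskij and Yoshida (2016) give Edgeworth expansions for power variations of diffusions. For the COF estimator, Mishura, Yamagishi and Yoshida (2022) treat the fBm, and Yamagishi (2024) treats equations driven by an fBm with $H>1/2$, with remainder $o(n^{-1/2})$.

Our main result is that the resampling scheme of BHLP, applied to a suitable version $T_n$ of the COF statistic, satisfies
$$
\sup_x\big|\mathbb P(T_n\le x)-\mathbb P^*(T_n^*\le x)\big|=O(n^{-K})\qquad\text{for every }K .
$$
One non-randomized statistic works for all $K$, and its tuning does not depend on $g$ or $\sigma$. The result holds for all $\alpha_0\in(-\frac12,\frac12)$ and allows leverage, jumps and rough volatility. Our hypotheses are not all weaker than those of BHLP: we ask for a smoother kernel, for positive and negative moments of $\sigma$, and for smooth forward variances.

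The proof uses no Edgeworth expansion. We first show that the conditional mean of a squared second difference of $X$ has an expansion in the lag whose exponents depend on $\alpha$ alone. Richardson extrapolation then turns blockwise COF statistics into martingale differences, up to errors smaller than every power of $n$. Extrapolation of this kind was used to remove finitely many bias terms from a Hurst estimator by Chong, Delerue and Mies (2022). Working with blocks of nearly constant volatility follows Mykland and Zhang (2009).

We then combine the blocks by tracking the conditional rejection probability of a Gaussian test. This idea is not ours; see Müller and Schäfer (2004) and Koning and van Meer (2025). The closest work is by Martinez-Taboada and Ramdas (2026) and Ramdas and Martinez-Taboada (2026), who use it to obtain valid and asymptotically efficient inference on a mean. We run the recursion at all levels at once, which gives a pivot, and add a final phase that makes the level accurate from below as well as from above.

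Section 2 gives the assumptions and shows what limits the original procedure. Section 3 constructs the statistic and states the main theorem, Section 4 treats power, and Section 5 concludes. Examples, constants and proofs are in Appendices A, B and C.

## 2 Setup, assumptions, and earlier results

We write $\mathbb P^*$ for probability given the data, $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$, and $\Phi,\varphi$ for the standard normal distribution function and density. A sequence is *negligible* if it is $O(n^{-K})$ for every $K$. We write $Y=O_L(\epsilon_n)$ if $\|Y\|_q\le C_q\epsilon_n$ for every $q\ge1$. Both notions are uniform in any block or lag indices. Second differences are centered:
$$
\Delta_hf(t)=f(t+h)-2f(t)+f(t-h).
$$
Finally, $\beta=2\alpha+1$ and $\beta_0=2\alpha_0+1$.

### 2.1 The $\mathcal{BSS}$ model and its assumptions

In (1), $W$ is a Brownian motion with respect to a filtration $(\mathcal F_t)_{t\in\mathbb R}$, and $\sigma$ is adapted and càdlàg. Put $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$.

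**Assumption 1.**

(i) $g(x)=x^\alpha L_g(x)$, where $\alpha\in(-\frac12,\frac12)$, $L_g\in C^\infty([0,\infty))$ and $L_g(0)\neq0$.

(ii) $g^{(k)}\in L^2((1,\infty))$ for every $k\ge0$.

**Assumption 2.** There is $\gamma>0$ such that, for every $q\ge1$,

(i) $\sup_{t\le1}\|\sigma_t\|_q<\infty$;

(ii) $\sup_{0\le t\le1}\|1/\sigma_t\|_q<\infty$;

(iii) $\big\|\mathbb E_s|\sigma_t-\sigma_s|\big\|_q\le C_q(t-s)^\gamma$ for $0\le s\le t\le1$.

**Assumption 3.** For $0\le s<1$ and $q\geq 1$, the forward variance $t\mapsto\mathbb E_s\sigma_t^2$ is a smooth map from $(s,1)$ to $L^q(\mathbb P)$, and
$$
\|\partial_t^k\,\mathbb E_s\sigma_t^2\|_q\le C_{k,q}(t-s)^{-k},\qquad k\ge1 .
$$

Assumption 1 covers the gamma kernel $x^\alpha e^{-ax}$, $a>0$. In Assumption 2(iii) the exponent may be arbitrarily small, and the conditional expectation lets $\sigma$ jump. Assumption 3 concerns forecasts of $\sigma^2$, so it does not force the paths to be smooth. For comparison, the volatility condition of BHLP is the following.

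**Assumption 3′.** There is $\gamma'\in(\frac12,1]$ such that $\|\sigma_t-\sigma_s\|_q\le C_q|t-s|^{\gamma'}$ for every $q\geq 1$.

**Example 2.1.** The following processes satisfy Assumptions 2 and 3, as verified in Appendix A.

(a) $\sigma_t=\exp\big(a_0+\int_{-\infty}^t\kappa(t-u)\,dW'_u\big)$. Here $W'$ is any $(\mathcal F_t)$-Brownian motion, possibly $W$ itself, and $\kappa$ satisfies Assumption 1 with index $H_\sigma-\frac12$, for any $H_\sigma\in(0,1)$.

(b) $\sigma_t^2=a_0+\int_{-\infty}^te^{-a_1(t-u)}\,dZ_u$ with $\sigma>0$. Here $a_0,a_1>0$, and $Z$ is an $(\mathcal F_t)$-subordinator with all moments finite.

Case (a) includes rough log-normal volatility. It also includes the stationary one-factor model simulated by BHLP, which does not satisfy Assumption 3′.

### 2.2 The COF statistic and its first order bootstrap theory

Let $V(p,v)=\sum_{i=v}^{n-v}|\Delta_{v/n}X_{i/n}|^p$, and let $\mu_p$ be the $p$-th absolute moment of $N(0,1)$. The COF estimator and its studentized form are
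$$
\widehat\alpha(p)=\frac1p\log_2\frac{V(p,2)}{V(p,1)}-\frac12,\qquad
T_n^\circ(p)=\frac{p\log(2)\,V(p,1)\,(\widehat\alpha(p)-\alpha_0)}{\sqrt{\lambda_p(\alpha_0)\,V(2p,1)/\mu_{2p}}} .
$$
Here $\lambda_p(\alpha)$ is the long-run variance of $|Z_{i,2}|^p-|Z_{i,1}|^p$, where $Z_{i,v}$ is $\Delta_vB^{\alpha+1/2}_i$ scaled to unit variance. We abbreviate $\lambda=\lambda_2$. This function is positive and continuous (Appendix B).

Corcuera et al. (2013) prove that $T_n^\circ(p)$ converges stably to $N(0,1)$ under $H_0$, for $p\ge2$, under Assumption 3′ and conditions on the kernel. Theorems 3.1 and 3.2 of BHLP give the same limit for a bootstrap statistic $T_n^{\circ*}(p)$ computed from $\widehat\sigma B^{\alpha_0+1/2}$. By the formulas in their Remark 2, the data cancel from $T_n^{\circ*}(p)$, so its law depends only on $n$, $p$ and $\alpha_0$. This limits the accuracy of the test that they implement, which has $p=2$.

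**Proposition 2.1.** *Let $g$ satisfy Assumption 1 with $\alpha=\alpha_0$. There is a smooth deterministic $\sigma$ with $1\le\sigma^2\le2$ such that, for every $\epsilon>0$,*
$$
\limsup_{n\to\infty}\ n^{1/2+\epsilon}\sup_x\big|\mathbb P(T_n^\circ(2)\le x)-\mathbb P^*(T_n^{\circ*}(2)\le x)\big|=\infty .
$$

## 3 The all-order local fractional bootstrap

The construction rests on the following expansion. The kernel, the volatility and the whole past enter its coefficients, but not its exponents.

**Lemma 3.1.** *Suppose that Assumptions 1, 2(i) and 3 hold, and let $N\ge2$ be an integer. Let $b>0$, $0\le s\le t-b$ and $t+b\le1$. There are integrable random variables $A_k,A_k'$, not depending on $h$, such that for $0<h\le b/16$,*
$$
\Big\|\mathbb E_s(\Delta_hX_t)^2-\sum_{k=0}^NA_kh^{\beta+2k}-\sum_{k=1}^NA_k'h^{2+2k}\Big\|_1\le C_N\,b^\beta(h/b)^{2N}.
$$
*The constant $C_N$ does not depend on $s,t,b,h$.*

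We define the statistic in three steps.

**Step 1 (extrapolation).** Fix integer sequences $M=M_n\ge3$ and $J=J_n$ tending to infinity, with $J\log M=o(\log n)$. Define weights $w_v$ by expanding
$$
\mathcal P(z)=(2^{z-\beta_0}-1)\prod_{k=1}^J\big(1-M^{z-\beta_0-2k}\big)\big(1-M^{z-2-2k}\big)=\sum_vw_vv^z. \tag{2}
$$
The lags $v$ are integers no larger than $\bar v=2M^{2J}=n^{o(1)}$. The weights $w_1=-1$ and $w_2=2^{-\beta_0}$ form the COF contrast. The others are small, since replacing each minus sign between terms in (2) by a plus sign gives
$$
\sum_{v>2}|w_v|v^z\le CM^{z-\beta_0-2},\qquad z\le\beta_0+2. \tag{3}
$$

**Step 2 (local studentization).** Let $\ell=\lceil n^{1/3}\rceil$, $d=\lceil n^{1/4}\rceil$ and $m=\lfloor n/\ell\rfloor-1$. We take $n$ so large that $16\bar v\le d<\ell/2$. For $0\le j\le m$, put $s_j=j\ell/n$ and
$$
\mathcal I_j=\{i\in\mathbb Z: j\ell+d\le i\le(j+1)\ell-d\},\qquad V_{j,v}=\frac1\ell\sum_{i\in\mathcal I_j}(\Delta_{v/n}X_{i/n})^2 .
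$$
Each block is studentized by the preceding one. For $1\le j\le m$, set
$$
\zeta_j=\sqrt{\frac{\ell}{\lambda(\alpha_0)}}\ \frac{\sum_vw_vV_{j,v}}{V_{j-1,1}},\qquad
\eta_j=\frac{\zeta_j}{\sqrt{\nu_j}},\qquad
\nu_j=\max\{m-j-n^{5/9},\,n^{1/2}\}, \tag{4}
$$
with $\zeta_j=0$ if the denominator vanishes.

**Step 3 (aggregation).** Start from $y_m=0$ and solve
$$
\Phi(y_{j-1})-\eta_j\varphi(y_{j-1})=\Phi(y_j),\qquad j=m,m-1,\dots,1. \tag{5}
$$
The test statistic is $T_n=y_0$.

The bootstrap is that of BHLP. Draw an fBm with $H=\alpha_0+\frac12$, independently of the data, and put $X^*_{i/n}=\widehat\sigma B^H_{i/n}$. Let $T_n^*$ be the result of Steps 1–3 applied to $X^*$. The factor $\widehat\sigma>0$ cancels in (4).

To describe the block statistics, let $\tau=|L_g(0)|\,\|\Delta_1x_+^\alpha\|_{L^2(\mathbb R)}$ and $\mathbb E_{(j)}=\mathbb E_{s_j}$, and put
$$
\bar V_{j,v}=\tau^{-2}(n/v)^\beta V_{j,v},\qquad
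\xi_j=\sqrt\ell\sum_vw_vv^\beta\,\bar V_{j,v}.
$$
Thus $\zeta_j=\xi_j/(\sqrt{\lambda(\alpha_0)}\,\bar V_{j-1,1})$. Below, $c$ is a small positive constant that may change from line to line.

**Lemma 3.2.** *Suppose that Assumptions 1 and 2 hold.*

(i) *$\bar V_{j,v}=O_L(1)$ and $\mathbb E_{(j)}|\bar V_{j,v}-\sigma_{s_j}^2|=O_L(n^{-c})$ for $v\le\bar v$.*

(ii) *There are $\mathcal F_{s_j}$-measurable $\widetilde V_j>0$ such that $\widetilde V_j$ and $1/\widetilde V_j$ are $O_L(1)$ and $\mathbb P(\widetilde V_j\ne\bar V_{j-1,1})$ is negligible.*

*Suppose in addition that $\alpha_0=\alpha$ and that Assumption 3 or 3′ holds.*

(iii) *For each $n$ there are identically distributed, centered $\chi_j=O_L(1)$, measurable with respect to $\mathcal F_{s_{j+1}}$ and independent of $\mathcal F_{s_j}$, such that $\mathbb E\chi_j^2\to1$ and*
$$
\mathbb E_{(j)}\big(\xi_j-\sqrt{\lambda(\alpha)}\,\sigma_{s_j}^2\chi_j\big)^2=O_L(n^{-c}).
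$$

(iv) *$\max_j\|\mathbb E_{(j)}\xi_j\|_2$ is negligible under Assumption 3, and is $o(m^{-1/2})$ under Assumption 3′.*

The approximation in (iii) is slow when the volatility is rough. The next lemma shows why this does no harm. For the recursion (5), only the conditional means have to be accurate, and the conditional variances need only a lower bound.

**Lemma 3.3.** *Let $q\ge2$, and let $\eta_1,\dots,\eta_m\in L^q$ be any variables adapted to a filtration $(\mathcal G_j)$. Then (5), with $y_m=0$, has a unique solution. For $1\le r\le m$ and $0<\kappa\le1$, put*
$$
e_j=\mathbb E\big|\mathbb E[\eta_j\mid\mathcal G_{j-1}]\big|+\mathbb E|\eta_j|^q,\qquad
\Pi=e^{-r\kappa/3}+\sum_{j>m-r}\mathbb P\big(\mathbb E[\eta_j^2\mid\mathcal G_{j-1}]<\kappa\big).
$$
*Then, with $C_q$ depending only on $q$,*
$$
\sup_x|\mathbb P(y_0\le x)-\Phi(x)|\le C_q\Big(\sum_{j=1}^me_j+\Pi\Big).
$$

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold with $\alpha=\alpha_0\in(-\frac12,\frac12)$. For every $K$ there is a constant $C_K$ such that*
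$$
\sup_x\big|\mathbb P(T_n\le x)-\mathbb P^*(T_n^*\le x)\big|\le C_Kn^{-K},
$$
*and both distribution functions are within $C_Kn^{-K}$ of $\Phi$. If $T^*_{(1)}\le\dots\le T^*_{(B)}$ are the ordered values of $B$ independent bootstrap replications, then*
$$
\sup_{B\ge1}\ \max_{1\le k\le B}\Big|\mathbb P\big(T_n\le T^*_{(k)}\big)-\frac k{B+1}\Big|\le C_Kn^{-K}.
$$
*One constant $C_K$ serves all models with $\alpha$ in a compact subset of $(-\frac12,\frac12)$, with common constants in Assumptions 2 and 3, and with common bounds on $1/|L_g(0)|$, $\|L_g\|_{C^k[0,1]}$ and $\|g^{(k)}\|_{L^2(1,\infty)}$, $k\ge2$.*

**Remark 1.** The gain comes from the statistic, and normal critical values for $T_n$ are also accurate to all orders. The bootstrap has the further property of reproducing the law of $T_n$ exactly, at each $n$, when $X$ is a multiple of an fBm.

**Remark 2.** Assumptions 2(ii) and 2(iii) can be dropped if randomization is allowed. Add $n^{-\beta_0}/\log n$ to the denominator $V_{j-1,1}$ in (4), and start (5) from an independent $N(0,1)$ variable. Then $\sup_x|\mathbb P(y_0\le x)-\Phi(x)|$ is negligible under $H_0$ and Assumptions 1, 2(i) and 3. In particular, the volatility may vanish.

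### 3.1 Implementing the test

To test $H_0$ against $\alpha\ne\alpha_0$ at level $a$, choose $B$ so that $k=a(B+1)/2$ is an integer.

1. Compute $\lambda(\alpha_0)$ from Appendix B and the weights from (2).
2. Compute $T_n$ from the data by (4) and (5).
3. Compute the same statistic from each of $B$ simulated fBm paths with $H=\alpha_0+\frac12$.
4. Reject if $T_n\le T^*_{(k)}$ or $T_n>T^*_{(B+1-k)}$.

By Theorem 3.1 the size differs from $a$ by a negligible amount. The same holds for one-sided tests, and for the coverage error of the confidence set obtained by inverting the test.

## 4 Power of the test

We fix the process $X$ and vary the hypothesized value.

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold, together with Assumption 3 or 3′.*

(i) *If $\alpha_0=\alpha_{0,n}$ satisfies $\sqrt n(\alpha-\alpha_0)\to\theta\in\mathbb R$, then*
$$
T_n=\frac1{\sqrt m}\sum_{j=1}^m\zeta_j+o_{\mathbb P}(1)\ \xrightarrow{d}\ N(\vartheta,1),\qquad\vartheta=\frac{2\theta\log2}{\sqrt{\lambda(\alpha)}}.
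$$

(ii) *If $\alpha_0\ne\alpha$ is fixed, then $\operatorname{sign}(\alpha-\alpha_0)\,T_n\to\infty$ in probability.*

*In both cases the bootstrap law converges to $N(0,1)$.*

The case $\theta=0$ shows that the test stays valid to first order if Assumption 3 is replaced by the Hölder condition of BHLP.

We now compare with $T_n^\circ(p)$, in any setting where its stable limit theorem holds. Under the alternatives in (i), its limit given $\sigma$ is normal with unit variance and mean
$$
\vartheta\cdot\frac{p\mu_p}{2}\sqrt{\frac{\lambda_2(\alpha)}{\lambda_p(\alpha)}}\cdot\frac{\int_0^1|\sigma_t|^p\,dt}{\big(\int_0^1|\sigma_t|^{2p}\,dt\big)^{1/2}} .
$$
The second Hermite coefficient of $|x|^p$ is $p\mu_p/2$. Orthogonality of the Wiener chaoses therefore gives $\lambda_p\ge(p\mu_p/2)^2\lambda_2$, so the middle factor is at most one. The last factor is at most one by the Cauchy–Schwarz inequality.

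Hence, as $B\to\infty$, the new test has at least the local power of the BHLP test, for every $p\ge2$. It has strictly more when $\theta\ne0$ and $|\sigma|$ is non-constant on $[0,1)$ with positive probability.

## 5 Conclusion

With an extrapolated and locally studentized COF statistic, the local fractional bootstrap is valid to all orders under leverage, jumps and rough volatility. Stochastic volatility also ceases to reduce its local power. These results are asymptotic. The tuning was chosen to keep the proofs short and requires large samples, and we make no claim about the small sample sizes simulated by BHLP.

## Appendix A. Volatility models

In Example 2.1(a), $\log\sigma$ is stationary and Gaussian, with increments of order $|t-s|^{H_\sigma}$. This gives Assumption 2. Moreover,
$$
\mathbb E_s\sigma_t^2=\exp\Big(2a_0+2\int_{-\infty}^s\kappa(t-u)\,dW'_u+2\int_0^{t-s}\kappa(x)^2dx\Big).
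$$
For $k\ge1$, the $k$-th derivative in $t$ of the exponent has $L^q$ norm at most
$$
C\|\kappa^{(k)}\|_{L^2(t-s,\infty)}+C|(\kappa^2)^{(k-1)}(t-s)|\le C(t-s)^{H_\sigma-k}.
$$
The chain rule and Hölder's inequality give Assumption 3.

In Example 2.1(b), $\sigma^2$ is stationary, has all moments, and is at least $a_0$. Also,
$$
\mathbb E_s|\sigma_t^2-\sigma_s^2|\le C(1+\sigma_s^2)(t-s),\qquad
\mathbb E_s\sigma_t^2=\mathbb E\sigma_0^2+(\sigma_s^2-\mathbb E\sigma_0^2)e^{-a_1(t-s)}.
$$
Both assumptions follow.

## Appendix B. An expression for $\lambda$

For $v,v'\in\{1,2\}$ and $H=\beta/2$, the correlation of $\Delta_vB^H_0$ and $\Delta_{v'}B^H_i$ is
$$
\rho_{vv'}(i)=-\frac{(\Delta_v\Delta_{v'}|\cdot|^\beta)(i)}{2(4-2^\beta)(vv')^{\beta/2}}=O(|i|^{\beta-4}).
$$
By Isserlis' formula,
$$
\lambda(\alpha)=2\sum_{i\in\mathbb Z}\big(\rho_{11}(i)^2-2\rho_{12}(i)^2+\rho_{22}(i)^2\big). \tag{6}
$$
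The series converges locally uniformly in $\alpha$, so $\lambda$ is continuous. The filter $\Delta_2$ is $\Delta_1$ followed by the filter $(1,2,1)$. If $f$ is the spectral density of $\rho_{11}$, Parseval's identity therefore gives
$$
\lambda(\alpha)=4\pi\int_{-\pi}^{\pi}\big(1-2^{-\beta}(2+2\cos\omega)^2\big)^2f(\omega)^2\,d\omega>0.
$$

## Appendix C. Proofs

We set $g=0$ on $(-\infty,0]$. The Burkholder–Davis–Gundy and Minkowski inequalities give $\int_{-\infty}^1 f\sigma\,dW=O_L(\|f\|_{L^2})$ for deterministic $f$, and we use this freely.

Only second differences of $X$ occur, and Assumption 1(ii) is used only for $k\ge2$. The proofs therefore apply also to $g(x)=x^\alpha$ with constant $\sigma$. By Mandelbrot and Van Ness (1968), this gives the second differences of an fBm.

Let $k(x)=\tau^{-1}L_g(0)\Delta_1x_+^\alpha$. It has unit $L^2$ norm, vanishes for $x<-1$, and is $O(x^{\alpha-2})$ for $x\ge2$. Hence
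$$
\int|k(x)k(x+y)|\,dx\le C(1+|y|)^{\alpha-2},\qquad\int x^2k(x)^2dx<\infty. \tag{7}
$$
Rescale time by putting $\tilde\sigma_u=\sigma_{u/n}$ and $\widetilde W_u=\sqrt n\,W_{u/n}$. For $v\le\bar v$ there are deterministic kernels $k_{n,v}$ with
$$
Z_{i,v}:=\tau^{-1}(n/v)^{\beta/2}\Delta_{v/n}X_{i/n}=\int k_{n,v}(i-u)\tilde\sigma_u\,d\widetilde W_u,\qquad
\|k_{n,v}-v^{-1/2}k(\cdot/v)\|_{L^2}\le\frac{Cv}n. \tag{8}
$$
To see the bound, note that $g_1=g-L_g(0)x_+^\alpha$ satisfies $|g_1(x)|\le Cx^{\alpha+1}$ on $(0,1]$ and $\int_h^\infty|g_1''|^2\le Ch^{2\alpha-1}$. Splitting the integral at $2h$ gives $\|\Delta_hg_1\|_{L^2}^2\le Ch^{\beta+2}$, and we take $h=v/n$.

**Proof of Proposition 2.1.** Let $\sigma$ be positive, smooth, deterministic and 1-periodic, with $1\le\sigma^2\le2$. Put $\varsigma_p=\int_0^1\sigma_t^p\,dt$. We have $T_n^\circ(2)=\sqrt n\,F(Y)$, where
$$
F(y)=\frac{y_1\log(y_2/y_1)}{\sqrt{\lambda y_3}},\qquad Y_v=\frac1n\sum_{i=v}^{n-v}Z_{i,v}^2\quad(v=1,2),\qquad Y_3=\frac1{3n}\sum_{i=1}^{n-1}Z_{i,1}^4 .
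$$
The $Z_{i,v}$ are jointly Gaussian. By (7) and (8),
$$
|\mathbb EZ_{i,v}Z_{i+r,v'}|\le C(1+|r|)^{\alpha-2}+C/n .
$$
For fixed $r$, this covariance equals $\sigma_{i/n}^2\rho_{vv'}(r)+o(1)$, uniformly in $i$. Thus $\mathbb EY\to(\varsigma_2,\varsigma_2,\varsigma_4)$.

The covariance of two even powers of jointly Gaussian variables contains the square of their covariance as a factor. By dominated convergence, each entry of $n\operatorname{Cov}(Y)$ therefore tends to a constant multiple of $\varsigma_4$, $\varsigma_6$ or $\varsigma_8$. Hypercontractivity gives $Y-\mathbb EY=O_L(n^{-1/2})$.

The function $i\mapsto\int k_{n,v}(x)^2\sigma^2_{(i-x)/n}\,dx$ has period $n$. Riemann sums of smooth periodic functions have error $O(n^{-2})$, so its sum over a period is $n\varsigma_2\|k_{n,v}\|_{L^2}^2+o(1)$. The sum defining $Y_v$ omits $2v-1$ residues, each contributing $\sigma_0^2+o(1)$. Hence
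$$
n\,\mathbb E(Y_2-Y_1)=\varsigma_2\varpi_n-2\sigma_0^2+o(1),\qquad\varpi_n=n\big(\|k_{n,2}\|_{L^2}^2-\|k_{n,1}\|_{L^2}^2\big).
$$
The sequence $\varpi_n$ does not depend on $\sigma$, and it is bounded by (8).

Fix $\epsilon\in(0,1)$, and let $\bar T$ be $T_n^\circ(2)$ clipped to $[-n^{\epsilon/2},n^{\epsilon/2}]$. Outside an event of negligible probability, $|Y-\mathbb EY|\le n^{-1/2+\epsilon/4}$ and no clipping occurs. A second order Taylor expansion at $\mathbb EY$ yields
$$
\sqrt n\,\mathbb E\bar T=\frac{\varsigma_2\varpi_n-2\sigma_0^2}{\sqrt{\lambda\varsigma_4}}+G(\varsigma_2,\varsigma_4,\varsigma_6,\varsigma_8)+o(1),
$$
where $G$ is continuous.

Compare $\sigma\equiv1$ with a volatility that has $\sigma_0^2=2$ and equals one outside a small neighborhood of the integers. If the neighborhood is small enough, independently of $\epsilon$, the two values of $\sqrt n\,\mathbb E\bar T$ eventually differ by at least $\lambda^{-1/2}$. The two laws of $T_n^\circ(2)$ are then at Kolmogorov distance at least $cn^{-1/2-\epsilon/2}$. They share one bootstrap law, so there is no $\epsilon$ for which both bootstrap errors are $O(n^{-1/2-\epsilon})$. One of the two volatilities therefore has the stated property. ∎

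**Proof of Lemma 3.1.** All derivative bounds below are uniform in $s,t,b$. Put $\varepsilon=h/b$ and $\tilde g(x)=b^{-\alpha}g(bx)$. Then $\Delta_hX_t=b^{\beta/2}(U_1+U_2)$, where $U_1$ and $U_2$ are the integrals of
$$
b^{-1/2}\Delta_\varepsilon\tilde g\big((t-u)/b\big)\,\sigma_u\,dW_u
$$
over $u\le t-b/2$ and over $u>t-b/2$. Conditioning on $\mathcal F_{t-b/2}$ shows that $\mathbb E_sU_1U_2=0$.

*The distant part.* Assumption 1 gives $\|\tilde g^{(k)}\|_{L^2(1/4,\infty)}\le C_k$ for $k\ge2$. For $x\ge1/2$,
$$
\Delta_\varepsilon\tilde g(x)=\varepsilon^2\int_{-1}^1(1-|y|)\,\tilde g''(x+\varepsilon y)\,dy .
$$
Thus $\mathbb E_sU_1^2$ is $\varepsilon^4$ times an even, smooth, $L^1$-valued function of $\varepsilon\in[-\frac1{16},\frac1{16}]$, with bounded derivatives.

*The near part.* By Assumption 3, $\rho(x)=\mathbb E_s\sigma^2_{t-bx}$ is smooth on $[-\frac34,\frac34]$, with bounded derivatives in $L^1$. For $|a|,|a'|\le\frac1{16}$, put
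$$
\Gamma(a,a')=\int_{x<1/2}\tilde g(x+a)\tilde g(x+a')\rho(x)\,dx .
$$
We claim that
$$
\Gamma(a,a')=|a-a'|^\beta\,\Gamma_1(a,a')+\Gamma_2(a,a'), \tag{9}
$$
with $\Gamma_1,\Gamma_2$ bounded in $C^{2N}$ as $L^1$-valued functions.

Let $\bar a=(a+a')/2$, $e=(a-a')/2$ and $R=\frac12+\bar a$. Extend $L_g$ smoothly to the left of zero. Then
$$
\Gamma=\int_{|e|}^R(y^2-e^2)^\alpha F(y)\,dy,\qquad F(y)=L_g(b(y+e))\,L_g(b(y-e))\,\rho(y-\bar a),
$$
and $F$ is smooth in $(y,a,a')$. With $p=4N+2$, write
$$
F(y)=\sum_{k<p}F_ky^k+y^p\widetilde F(y),
$$
where $F_k$ and $\widetilde F$ are smooth in all their arguments.

For the terms with odd $k$, and for the remainder, substitute $r=y^2-e^2$. Each becomes
$$
\frac12\int_0^{R^2-e^2}r^\alpha\,\Psi(r+e^2)\,dr,\qquad
\Psi(x)=F_kx^{(k-1)/2}\quad\text{or}\quad\Psi(x)=x^{2N+1/2}\widetilde F(\sqrt x).
$$
In both cases $\Psi$ is $C^{2N}$ in $(x,a,a')$ for $x\ge0$. The upper limit is smooth and bounded away from zero. These terms thus contribute to $\Gamma_2$.

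For even $k$, split the integral at $y=2|e|$. Scaling on the first part and the binomial series on the second give
$$
\int_{|e|}^R(y^2-e^2)^\alpha y^k\,dy=C(\alpha,k)|e|^{\beta+k}+\sum_{l\ge0}\binom\alpha l(-e^2)^l\frac{R^{\beta+k-2l}}{\beta+k-2l}.
$$
No denominator vanishes, because $0<\beta<2$ and $k$ is even. The series is analytic in $(e,R)$, and $|e|^{\beta+k}=|e|^\beta e^k$. This proves (9).

With $(\omega_{-1},\omega_0,\omega_1)=(1,-2,1)$, the conditional Itô isometry and (9) give
$$
\mathbb E_sU_2^2=\sum_{i,i'}\omega_i\omega_{i'}\Gamma(i\varepsilon,i'\varepsilon)
=\varepsilon^\beta\sum_{i,i'}\omega_i\omega_{i'}|i-i'|^\beta\Gamma_1(i\varepsilon,i'\varepsilon)+\sum_{i,i'}\omega_i\omega_{i'}\Gamma_2(i\varepsilon,i'\varepsilon).
$$
Both sums on the right are even $C^{2N}$ functions of $\varepsilon$. The second is a second difference in each of two variables, so it is $O(\varepsilon^4)$. Taylor's formula at $\varepsilon=0$, applied here and to the distant part, proves the lemma. ∎

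**Proof of Lemma 3.2.** Let $u\in[j\ell,(j+1)\ell]$, $\delta=|\tilde\sigma_u-\sigma_{s_j}|$ and $Y=O_L(1)$. Assumption 2 gives
$$
\mathbb E_{(j)}[\delta|Y|]\le(\mathbb E_{(j)}\delta)^{1/2}\big(\mathbb E_{(j)}[\delta Y^2]\big)^{1/2}=O_L(n^{-c}). \tag{10}
$$

Put $k_v(x)=v^{-1/2}k(x/v)\mathbf 1_{\{x\le d\}}$. Then
$$
0\le1-\|k_v\|_{L^2}^2\le C(\bar v/d)^{3-2\alpha}=O(n^{-1/2-c}). \tag{11}
$$
By (8) and (11), replacing $k_{n,v}$ by $k_v$ changes $Z_{i,v}$ by $O_L(n^{-1/4})$. For $i\in\mathcal I_j$, the function $k_v(i-\cdot)$ is supported in $[j\ell,(j+1)\ell]$. Itô's formula gives
$$
\bar V_{j,v}=D_{j,v}+\ell^{-1/2}Q(f_v)+O_L(n^{-1/4}), \tag{12}
$$
where
$$
D_{j,v}=\frac1\ell\sum_{i\in\mathcal I_j}\int k_v(x)^2\tilde\sigma_{i-x}^2\,dx,\qquad
f_v(u,u')=\frac1{\sqrt\ell}\sum_{i\in\mathcal I_j}k_v(i-u)k_v(i-u'),
$$
$$
Q(f)=2\int\Big(\int_{u'<u}f(u,u')\tilde\sigma_{u'}\,d\widetilde W_{u'}\Big)\tilde\sigma_u\,d\widetilde W_u=O_L(\|f\|_{L^2}).
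$$
By (7),
$$
\|f_v\|_{L^2}^2\le C\sum_{i\in\mathbb Z}(1+|i|/v)^{2\alpha-4}\le Cv .
$$

(i) The variable $D_{j,v}$ integrates $\tilde\sigma^2$ over block $j$ against a deterministic positive measure of mass $1+O(n^{-1/12})$. The claim follows from (10) and (12).

(ii) Jensen's inequality and Assumption 2(ii) give $1/D_{j-1,1}=O_L(1)$. Take $\widetilde V_j=\max\{\bar V_{j-1,1},D_{j-1,1}/2\}$. By (12), $\bar V_{j-1,1}/D_{j-1,1}=1+O_L(n^{-1/6})$, and Markov's inequality applies.

(iii) Put $a_v=w_vv^\beta$ and $f=\sum_va_vf_v$. By (2) and (3),
$$
a_1=-1,\qquad a_2=1,\qquad\sum_va_v=0,\qquad\sum_{v>2}|a_v|\sqrt v\to0. \tag{13}
$$
By (12),
$$
\xi_j=D_j+Q(f)+O_L(n^{-1/12}),\qquad D_j:=\sqrt\ell\sum_va_vD_{j,v}.
$$

Let $Q^0$ be $Q$ with $\tilde\sigma$ replaced by one, and put $\chi_j=Q^0(f)/\sqrt{\lambda(\alpha)}$. By (13), $\|f-(f_2-f_1)\|_{L^2}\to0$. By (7) and dominated convergence, $\langle f_v,f_{v'}\rangle\to\sum_i\rho_{vv'}(i)^2$ for $v,v'\le2$. Hence (6) gives $\mathbb E\chi_j^2=2\|f\|_{L^2}^2/\lambda(\alpha)\to1$.

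The difference $Q(f)-\sigma_{s_j}^2Q^0(f)$ is the Itô integral of
$$
2(\tilde\sigma_u-\sigma_{s_j})\int_{u'<u}f(u,u')\tilde\sigma_{u'}\,d\widetilde W_{u'}+2\sigma_{s_j}\int_{u'<u}f(u,u')(\tilde\sigma_{u'}-\sigma_{s_j})\,d\widetilde W_{u'} .
$$
By the conditional Itô isometry and (10), its conditional second moment is $O_L(n^{-c})$.

It remains to bound $D_j$. Put $R(x)=\sum_{i\in\mathcal I_j}(\tilde\sigma_{i-x}^2-\tilde\sigma_i^2)$. By (11) and (13),
$$
D_j=\ell^{-1/2}\sum_va_v\int k_v(x)^2R(x)\,dx+O_L(n^{-1/3-c}). \tag{14}
$$
Under Assumption 3′ we have $R(x)=O_L(\ell\,|x/n|^{\gamma'})$, and (7) gives
$$
D_j=O_L(n^{-1/3-c}). \tag{15}
$$

Under Assumption 3, write $x\in[-\bar v,d)$ as $x=p+y$, with $p\in\mathbb Z$ and $0\le y<1$. Put
$$
\delta_i=\tilde\sigma^2_{i-p-y}-(1-y)\tilde\sigma^2_{i-p}-y\,\tilde\sigma^2_{i-p-1}.
$$
Telescoping gives $R(x)=\sum_{i\in\mathcal I_j}\delta_i+O_L(1+|x|)$. The variable $\delta_i$ is $\mathcal F_{(i-p)/n}$-measurable. For $r\ge2$, the quantity $\mathbb E_{(i-p)/n}\delta_{i+r}$ is a linear interpolation error of the forward variance. The interpolation interval has length $1/n$ and lies at least $(r-1)/n$ ahead, so Assumption 3 with $k=2$ makes this error $O_L(r^{-2})$.

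Since the coefficients of $\delta_i$ sum to zero, (10) now gives
$$
\mathbb E_{(j)}\delta_i\delta_{i+r}=O_L\big(n^{-c}(1+r)^{-2}\big),\qquad r\ge0 .
$$
Therefore $\mathbb E_{(j)}R(x)^2=O_L(\ell n^{-c}+1+x^2)$. By (7), (14) and the Cauchy–Schwarz inequality, $\mathbb E_{(j)}D_j^2=O_L(n^{-c}+\bar v^2/\ell)$. This proves (iii).

(iv) Under Assumption 3, apply Lemma 3.1 with $s=s_j$, $t=i/n$, $b=d/n$ and $h=v/n$, for $i\in\mathcal I_j$. Once $J\ge N$, every exponent $z$ in that lemma is a root of $\mathcal P$, and so $\sum_vw_v(v/n)^z=0$. Since $\sum_v|w_v|\le C$,
$$
\|\mathbb E_{(j)}\xi_j\|_1\le C_N\sqrt\ell\,d^\beta(\bar v/d)^{2N}.
$$
This is negligible because $N$ is arbitrary. Interpolation with $\xi_j=O_L(\sqrt\ell)$ gives the same conclusion in $L^2$.

Under Assumption 3′, consider the part of $Z_{i,v}$ removed by the truncation at $d$. It is $\mathcal F_{(i-d)/n}$-measurable, and hence orthogonal, given $\mathcal F_{s_j}$, to the part retained. So (8) and (11) give
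$$
\mathbb E_{(j)}\xi_j=\mathbb E_{(j)}D_j+O_L(\sqrt\ell\,n^{-1/2-c}).
$$
Now use (15) and $m\sim n^{2/3}$. ∎

**Proof of Lemma 3.3.** The function $z\mapsto\Phi(z)-\eta\varphi(z)$ has derivative $(1+\eta z)\varphi(z)$, and limits $0$ and $1$ at $-\infty$ and $+\infty$. On the half-line where it decreases, its values thus lie outside $[0,1]$. It follows that (5) has a unique solution, and that
$$
y_{j-1}\le z\iff\Phi(y_j)\le\Phi(z)-\eta_j\varphi(z).
$$

Let $\psi=\varphi\circ\Phi^{-1}$, with $\psi(0)=\psi(1)=0$. Fix $x$ and put $\pi_0=\Phi(x)$. Let $\pi_j$ be $\pi_{j-1}-\eta_j\psi(\pi_{j-1})$ clipped to $[0,1]$. The equivalence above says that $\Phi(y_{j-1})\le\pi_{j-1}$ exactly when $\Phi(y_j)\le\pi_j$, and this remains true for $\pi_{j-1}\in\{0,1\}$. Hence
$$
\{y_0\le x\}=\{\Phi(y_m)\le\pi_m\}=\{\pi_m\ge1/2\}. \tag{16}
$$
The overshoot removed by clipping is largest at $z=-1/\eta_j$, where it is at most $|\eta_j|\varphi(1/\eta_j)$. Thus
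$$
|\pi_j-\pi_{j-1}+\eta_j\psi(\pi_{j-1})|\le C_q|\eta_j|^q,\qquad|\mathbb E\pi_m-\Phi(x)|\le C_q\sum_je_j. \tag{17}
$$

We next show that $\pi_m$ is close to $0$ or $1$. We use $\psi'=-\Phi^{-1}$ and $\psi''=-1/\psi$, as in Bobkov (1997). For $\pi_{j-1}=\Phi(z)\in(0,1)$ we claim that
$$
\psi(\pi_j)\le\varphi(z)\big(1+z\eta_j-\eta_j^2/3\big)+C_q|\eta_j|^q. \tag{18}
$$
By concavity, $\psi\le\varphi(z)(1+|z\eta_j|)$ between $\pi_{j-1}$ and $\pi_j$.

Suppose first that $2|\eta_j|(1+|z|)\le1$. The Mills ratio bound $\varphi(z)\le(1+|z|)\Phi(-|z|)$ then rules out clipping. Between the two points we have $\psi''\le-2/(3\varphi(z))$, so Taylor's formula gives (18).

Otherwise, the concavity bound exceeds the first term on the right of (18) by at most $\varphi(z)(2|z\eta_j|+\eta_j^2)$. This is at most $C_q|\eta_j|^q$, because $1<2|\eta_j|(1+|z|)$ and $\varphi$ decays faster than any polynomial. So (18) holds in both cases.

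The states $0$ and $1$ are absorbing. Taking expectations in (18) therefore gives
$$
\mathbb E\psi(\pi_j)\le(1-\kappa/3)\,\mathbb E\psi(\pi_{j-1})+C_qe_j+\mathbb P\big(\mathbb E[\eta_j^2\mid\mathcal G_{j-1}]<\kappa\big).
$$
Iterate over the last $r$ indices. Concavity gives $\min(u,1-u)\le2\psi(u)$, so by (16),
$$
\mathbb E\big|\pi_m-\mathbf 1_{\{y_0\le x\}}\big|=\mathbb E\min(\pi_m,1-\pi_m)\le C_q\Big(\sum_{j>m-r}e_j+\Pi\Big). \tag{19}
$$
The lemma follows from (17) and (19). ∎

**Proof of Theorem 3.1 and Remark 2.** Replace $\bar V_{j-1,1}$ by $\widetilde V_j$ in $\zeta_j$. By Lemma 3.2(ii), this changes $T_n$ only with negligible probability. We apply Lemma 3.3 with
$$
\mathcal G_j=\mathcal F_{s_{j+1}},\qquad r=\lfloor n^{5/9}\rfloor,\qquad\kappa=n^{-1/2-1/36}.
$$

Since $\xi_j=O_L(\sqrt\ell)$ and $\nu_j\ge n^{1/2}$, we have $\eta_j=O_L(n^{-1/12})$. By Lemma 3.2(ii) and (iv),
$$
\|\mathbb E_{(j)}\eta_j\|_1\le C\|\mathbb E_{(j)}\xi_j\|_2\,\|1/\widetilde V_j\|_2
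$$
is negligible. Thus $\sum_je_j=O(n^{-K})$ when $q\ge12(K+1)$.

By Lemma 3.2(iii), for large $n$,
$$
(\mathbb E_{(j)}\xi_j^2)^{1/2}\ge\tfrac12\sqrt{\lambda(\alpha)}\,\sigma_{s_j}^2-O_L(n^{-c}).
$$
Both $1/\sigma_{s_j}$ and $\widetilde V_j$ are $O_L(1)$, so Markov's inequality shows that $\mathbb P(\mathbb E_{(j)}\zeta_j^2<n^{-1/36})$ is negligible. For $j>m-r$ we have $\nu_j=n^{1/2}$, and $r\kappa\sim n^{1/36}$. Hence $\Pi$ is negligible, and so is $\sup_x|\mathbb P(T_n\le x)-\Phi(x)|$.

The same argument covers the fBm, and hence $T_n^*$. All estimates depend on the model only through the bounds listed in the theorem, and they are locally uniform in $\alpha$.

Let $\epsilon_n$ bound the distances of both distribution functions from $\Phi$. The replications are independent of $T_n$ and can be represented as quantile transforms of independent uniform variables $U_1,\dots,U_B$. Then $|\Phi(T^*_{(k)})-U_{(k)}|\le\epsilon_n$. So $\mathbb P(T_n\le T^*_{(k)})$ is within $2\epsilon_n$ of $\mathbb EU_{(k)}=k/(B+1)$.

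In the setting of Remark 2, $\Phi(y_m)$ is uniform and independent of $\pi_m$. The first equality in (16) gives $\mathbb P(y_0\le x)=\mathbb E\pi_m$. The normalized denominator is at least $\tau^{-2}/\log n$, so $\eta_j=O_L(n^{-1/12}\log n)$. The bound $\xi_j=O_L(\sqrt\ell)$ and the first half of Lemma 3.2(iv) use only Assumptions 1, 2(i) and 3. The remark therefore follows from (17). ∎

**Proof of Theorem 4.1.** The convergence of the bootstrap law follows from the uniformity in Theorem 3.1. We again use the denominators $\widetilde V_j$, and we keep the notation of the last two proofs, with $q$ large. Put $z_j=\Phi^{-1}(\pi_j)$. For $|z_{j-1}|\le R$ and small $\eta_j$, Taylor's formula gives
$$
z_j=z_{j-1}-\eta_j+\tfrac12z_{j-1}\eta_j^2+O_R(|\eta_j|^3). \tag{20}
$$
In both parts of the theorem, (3) gives $\sum_v|w_v|v^\beta\le C$. Hence $\eta_j=O_L(n^{-1/12})$, and $\max_j|\eta_j|\to0$ in probability. By Lemma 3.2(i)–(ii), Assumption 2 and interpolation,
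$$
\bar V_{j,v}/\widetilde V_j\to1,\qquad\sigma_{s_j}^2/\widetilde V_j\to1\qquad\text{in every }L^q,\text{ uniformly in }j,v. \tag{21}
$$

(i) *Step 1: the block statistics.* In the expansion of (2), all terms with the same lag $v$ have the same sign. Changing the hypothesized index from $\alpha$ to $\alpha_0$ multiplies each of them by a factor between $v^{-|\beta-\beta_0|}$ and $v^{|\beta-\beta_0|}$. With $a_v$ as in (13), it follows that
$$
\sum_{v>2}|w_vv^\beta-a_v|=o(n^{-1/2}),\qquad w_22^\beta-a_2=n^{-1/2}\big(2\theta\log2+o(1)\big).
$$
Thus $\xi_j$ differs from its value for $\alpha_0=\alpha$ by $m^{-1/2}\big(2\theta\log(2)\,\bar V_{j,2}+O_L(\epsilon_n')\big)$, with $\epsilon_n'\to0$. As in the previous proof, $\Pi$ is negligible. Lemma 3.2(iii)–(iv) and (21) give
$$
\max_j\|\zeta_j-\chi_j\|_2\to0,\qquad\max_j\|\sqrt m\,\mathbb E_{(j)}\zeta_j-\vartheta\|_1\to0. \tag{22}
$$
Let $S_j=m^{-1/2}\sum_{i\le j}\zeta_i$. By (22) and Doob's inequality,
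$$
\max_j\Big|S_j-m^{-1/2}\sum_{i\le j}\chi_i-\vartheta j/m\Big|\to0
$$
in probability. So $S_{\lfloor m\,\cdot\rfloor}$ converges to a Brownian motion with drift $\vartheta$.

*Step 2: the early blocks.* Fix $\delta\in(0,\frac12)$, and put $j_\delta=\lfloor(1-\delta)m\rfloor$ and $\omega_j=\sqrt{\nu_j/m}$. Then $\omega_0\to1$ and $\omega_{j_\delta}\to\sqrt\delta$. For $j\le j_\delta$,
$$
\omega_j-\omega_{j-1}=-\frac1{2m\omega_j}+O(m^{-2}).
$$
Up to and including the first index with $|z_j|>R$, formula (20) shows that the $j$-th increment of $\omega_jz_j+S_j$ is
$$
\frac{z_{j-1}(\zeta_j^2-1)}{2m\omega_j}+O_{R,\delta}(m^{-2}+|\eta_j|^3).
$$
The remainders sum to $o_{\mathbb P}(1)$, because $\sum_{j\le j_\delta}\eta_j^2=O_{\mathbb P}(1)$. In the first term, (22) lets us replace $\zeta_j^2-1$ by $\chi_j^2-\mathbb E\chi_j^2$. This leaves a martingale with $L^2$ norm $O(m^{-1/2})$.

Hence $\omega_jz_j=x-S_j+o_{\mathbb P}(1)$ uniformly up to the exit. Since $\max_j|S_j|$ is tight, an exit by time $j_\delta$ has small probability when $R$ is large. Therefore
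$$
\pi_{j_\delta}=\Phi\big((x-S_{j_\delta})/\sqrt\delta\big)+o_{\mathbb P}(1).
$$
Let $A=\{S_{j_\delta}\le x\}$. The limit law of $S_{j_\delta}$ has density at most one, so
$$
\limsup_n\mathbb E|\pi_{j_\delta}-\mathbf 1_A|\le C\sqrt\delta .
$$

*Step 3: the late blocks.* By (22) and (4),
$$
\sum_{j>j_\delta}e_j\le Cm^{-1/2}\sum_{j>j_\delta}\nu_j^{-1/2}+o(1)\le C\sqrt\delta+o(1).
$$
The last $r$ indices contribute $O(n^{5/9-1/4-1/3})+o(1)=o(1)$. Since $A\in\mathcal G_{j_\delta}$ and $|\pi_m-\mathbf 1_A|=\mathbf 1_A+(1-2\cdot\mathbf 1_A)\pi_m$, the first bound in (17) gives
$$
\mathbb E|\pi_m-\mathbf 1_A|\le\mathbb E|\pi_{j_\delta}-\mathbf 1_A|+C\sqrt\delta+o(1).
$$
Together with (19), this yields $\limsup_n\mathbb P(\{T_n\le x\}\,\triangle\,A)\le C\sqrt\delta$. Letting $\delta\downarrow0$ and using Step 1, we obtain
$$
\mathbb P(\{T_n\le x\}\,\triangle\,\{S_m\le x\})\to0\qquad\text{for every }x.
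$$
As $S_m$ is tight, applying this on a fine finite grid of values of $x$ gives $T_n-S_m\to0$ in probability.

(ii) Changing the signs of all $\eta_j$ changes the sign of $y_0$, so it is enough to give the argument for $\alpha>\alpha_0$. Since $\beta<\beta_0+2$, (3) gives $\mathcal P(\beta)\to2^{\beta-\beta_0}-1>0$. By Lemma 3.2(i),
$$
\ell^{-1/2}\,\mathbb E_{(j)}\xi_j=\mathcal P(\beta)\sigma_{s_j}^2+O_L(n^{-c}).
$$
So $\mathbb P(\mathbb E_{(j)}\eta_j<0)$ is negligible, and (17) gives $\mathbb E\pi_m\le\mathbb E\pi_j+o(1)$ uniformly in $j$.

By (21), $\zeta_j/\sqrt\ell$ converges in $L^2$, uniformly in $j$, to
$$
a=\frac{2^{\beta-\beta_0}-1}{\sqrt{\lambda(\alpha_0)}}>0 .
$$
Fix $u>0$ and put $j_0=\lfloor u\sqrt{m/\ell}\rfloor$. The sums of $\eta_j$ and of $|\eta_j|$ over $j\le j_0$ tend to $ua$ in probability, and the sum of $\eta_j^2$ tends to zero. Thus (20) gives $z_{j_0}\to x-ua$ in probability. By (16),
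$$
\limsup_n\mathbb P(T_n\le x)\le2\limsup_n\mathbb E\pi_m\le2\Phi(x-ua).
$$
Letting $u\to\infty$ completes the proof. ∎
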